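# The Distortion Exponent of Joint Source-Channel Vector Quantization for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest mean square error (MSE) with which a $K$-sparse source, observed through compressed sensing (CS) measurements, can be reproduced after $R$ uses of a discrete memoryless channel. The encoder and decoder are unrestricted. For every channel of positive dispersion, we determine this MSE up to a factor polynomial in $R$ whenever the support entropy per channel use lies between a threshold and the capacity. If all transition probabilities are positive, neither the threshold nor the polynomial depends on $K$. In this range, scalar quantization followed by a separate channel code has the optimal exponent. The converse uses a change of measure whose cost is proportional to the logarithm of the number of codewords, whatever the block length. The condition on the support cannot be dropped. On every binary symmetric channel, a two-layer joint design has a strictly larger exponent when the support entropy is small and the code rate is above the critical rate. We also find the size of this gain, to first order, for large $K$ and low channel noise.

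## I. Introduction

A CS sensor has to convey two kinds of information about a sparse vector: the locations of its non-zero coefficients and their values. Shirazinia, Chatterjee and Skoglund [1] posed this task as the design of a joint source-channel vector quantizer (VQ). They derived training algorithms and a capacity-based lower bound on the MSE. In their simulations over noisy channels, the trained quantizers outperform support set coding (SSC) followed by a channel code, but they remain away from the bound.

*Our objective is to find the true decay rate of the optimal MSE, and to decide when a joint design decays faster than a separate one.* The answer turns out to depend on the share of the capacity that the support occupies.

### A. Background

Related work falls into three groups.

1. The first group treats sparse sources. Over noiseless links, their high-rate behavior is governed by the cost of describing the support and the values [2], [3]. The bound of [1] carries this principle to noisy channels through the capacity, and so does not account for decoding errors at finite length.

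2. The second group treats a source of fixed dimension sent over many channel uses. Hochwald and Zeger [4] analyzed a quantizer in tandem with a channel code. Merhav [5] gave a converse for arbitrary systems on a discrete memoryless channel (DMC). It meets the tandem exponent only in limiting regimes, such as infinite dimension. Burnashev [6] found the exact MSE exponent for a scalar on the infinite-bandwidth Gaussian channel. We know of no published counterpart for a DMC of positive dispersion.

3. The third group treats unequal error protection. Weinberger and Merhav [7] proposed superposition coding as a way to improve the tandem exponent on the Gaussian channel, but did not obtain an improvement. Chung, Sadler, Zheng and Hero [8] used two-layer superposition for a scalar on the binary symmetric channel (BSC), and obtained error exponent gains over equal protection. Kochman, Ordentlich and Polyanskiy [9] bounded the expected distortion of long memoryless sources by a reduction to broadcasting. Section IV borrows the architecture of [7], [8] and the reduction of [9].

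### B. Contributions

Our results are:

- The optimal MSE, up to polynomial factors, for every DMC of positive dispersion and all support rates in an interval below capacity (Theorem 1).
- A change of measure with cost independent of the block length (Proposition 3).
- Explicit BSC conditions under which separate design is optimal, and under which it is strictly suboptimal (Theorem 7). In particular, the tandem exponent of [4], [5] is not optimal above the critical rate.
- Asymptotically matching bounds on the gain of joint design (Theorem 8).

### C. Outline

Section II gives the source model. Section III states the main theorem and the steps of its converse. Section IV treats layered design on the BSC, and Section V concludes. The longer proofs are in the Appendix.

### D. Notations

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, and $\mathrm{KL}(V\|P|\pi)$ for its average over the rows of two channels under the input law $\pi$. Binary entropy and binary relative entropy are $h(\cdot)$ and $d(\cdot\|\cdot)$. Further, $\bar x=1-x$, $x*y=x\bar y+\bar xy$ and $[x]^+=\max\{x,0\}$. Row $i$ of a channel $V$ is $V_i$, and $V^R$ is its memoryless extension.

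## II. Preliminaries of CS

We use the source of [1]. The support of $\mathbf X\in\mathbb R^N$ is uniform over the $\binom NK$ sets of size $K$, where $N\ge2K$. The non-zero coefficients are independent standard Gaussians. The sensor observes

$$\mathbf Y=\mathbf\Phi\mathbf X+\mathbf W,$$

where $\mathbf\Phi\in\mathbb R^{M\times N}$ is any fixed matrix and $\mathbf W$ is any noise independent of $\mathbf X$. The CS reconstruction distortion is $D_{cs}=\mathbb E\|\mathbf X-\mathbb E[\mathbf X|\mathbf Y]\|_2^2$.

## III. Joint Source-Channel VQ for CS

### A. System Description and Performance Criterion

The channel $P(j|i)$ has finite input and output alphabets $\mathcal A$ and $\mathcal B$, and capacity $C>0$. We merge inputs with identical rows, and denote the smallest non-zero entry of $P$ by $p$.

An encoder maps $\mathbf Y$ to a word in $\mathcal A^R$. A decoder maps the received word $\mathbf J\in\mathcal B^R$ to $\widehat{\mathbf X}\in\mathbb R^N$. Let $D^\star$ be the infimum of $\mathbb E\|\mathbf X-\widehat{\mathbf X}\|_2^2$ over all such pairs. They include the single-stage and multi-stage quantizers of [1].

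Let $D_0$ be the same infimum when the encoder observes $\mathbf X$. Then

$$\max\{D_{cs},D_0\}\le D^\star\le\big(\sqrt{2D_{cs}}+\sqrt{D_0}\big)^2. \tag{1}$$

The lower bounds follow from the Markov chain $\mathbf X\to\mathbf Y\to\widehat{\mathbf X}$ and from conditioning on $\mathbf W$. For the upper bound, encode a sample $\mathbf X'$ from the posterior given $\mathbf Y$. It has the law of $\mathbf X$, and $\mathbb E\|\mathbf X-\mathbf X'\|_2^2=2D_{cs}$. Apply the triangle inequality and fix the sampling randomness.

It therefore suffices to determine $D_0$. Define

$$\tau=\frac1R\ln\binom NK,\qquad \rho=\frac2K .$$

We call $\tau$ the *support rate* and assume $\tau<C$. Note that $K\ln2\le R\tau$. Gallager's functions [10] are

$$E_0(s)=\max_\pi\Big\{-\ln\sum_j\Big(\sum_i\pi(i)P(j|i)^{\frac1{1+s}}\Big)^{1+s}\Big\},\qquad E_{\rm r}(r)=\max_{0\le s\le1}\{E_0(s)-sr\}.$$

The separate design describes the support, quantizes each non-zero value, and sends the result with a channel code of rate $r$. The quantization error has exponent $\rho(r-\tau)$, and the decoding error has exponent $E_{\rm r}(r)$. From now on, $r\in(\tau,C)$ is the unique rate that balances them:

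$$E_{\rm ssc}\triangleq\rho(r-\tau)=E_{\rm r}(r)=\max_{0\le s\le1}\frac{E_0(s)-s\tau}{1+Ks/2}. \tag{2}$$

### B. Analysis of MSE

**Theorem 1.**

*(i) Suppose that $E_0(s)<sC$ for $0<s\le1$. For every $K$ there are $\tau_0<C$ and $A<\infty$ such that, for all $R\ge2$ and all $N$ with $\tau_0\le\tau<C$,*

$$R^{-A}e^{-RE_{\rm ssc}}\le D_0\le R^{A}e^{-RE_{\rm ssc}}. \tag{3}$$

*(ii) If all entries of $P$ are positive, then (3) holds with $\tau_0$ and $A$ depending only on $P$, simultaneously for all $K$.*

*Proof.* See Appendices A–D. ∎

**Remark 1.** The hypothesis of (i) can fail only if some capacity-achieving input has zero information variance. Hence it holds for every channel of positive dispersion. By (1), $D^\star$ is then within a polynomial factor of $D_{cs}+e^{-RE_{\rm ssc}}$, for every sensing matrix and measurement noise. The range of the theorem consists of budgets $R=\Theta(K\ln(N/K))$ that are within a fixed factor of the least budget able to carry the support.

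**Remark 2.** The capacity bound on the exponent is $\rho(C-\tau)$. Near capacity, the argument of [5], with the support included in the message, gives

$$\min_{r'\ge\tau}\{\rho(r'-\tau)+E_{\rm sp}(r')\}, \tag{4}$$

where $E_{\rm sp}$ is the sphere-packing exponent. This is strictly larger than (2), because it tests one resolution at a time. Our converse uses the fact that a single encoder must serve all resolutions.

### C. Insights Through Changing the Channel

A system with small MSE protects each binary digit of the values according to its significance. We express this as follows.

An $(L,\xi)$ *tree code* consists of a message set $\mathcal M$, a codeword in $\mathcal A^R$ for each message, and successively finer partitions of $\mathcal M$ at levels $l=0,\dots,L$, such that:

- each level-$l$ cell contains at most $2^{K(L-l)}$ messages;
- a decoder $g_l$ finds the level-$l$ cell over $P$ with error probability at most $\xi4^{l-L}$, for every message.

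**Proposition 2.** *Let $L\ge1$. Every system that observes $\mathbf X$ and has MSE $D$ yields an $(L,\xi)$ tree code whose codewords have a common composition, with*

$$\xi=2^{12}(KL)^24^LD,\qquad |\mathcal M|\ge\frac{e^{R\tau}2^{KL}}{2(R+1)^{|\mathcal A|}}. \tag{5}$$

*It has at most $e^{R\tau}2^{Kl}$ cells at level $l$.*

*Proof.* See Appendix A. ∎

A sphere-packing argument [11] replaces $P$ by a worse channel $V$ that cannot carry the whole message. The usual change of measure multiplies error probabilities by a factor exponential in $R$. The support is protected well enough to survive this, but the last digits are not. However, only a few codewords remain in contention when the last digits are decoded. The next result makes the cost depend on that number alone.

**Proposition 3.** *Let $P$ and $V$ have positive entries, and let $\kappa,\lambda>0$. Suppose that for every $Q$ in the convex hull of the rows of $V$ there is a stochastic matrix $T$ on $\mathcal B$ such that the cascade $VT$ has positive entries and, for every input $i$,*

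$$\sum_{j,j'}V(j|i)T(j'|j)\Big(\frac{VT(j'|i)}{P(j'|i)}\Big)^{\lambda}\Big(\frac{Q(j)}{V(j|i)}\Big)^{\lambda\kappa}\le1. \tag{6}$$

*Then, for every list $\mathcal L$ of words in $\mathcal A^R$, there is a randomized map $\mathbf J\mapsto\mathbf J'$ such that, for every $\mathbf i\in\mathcal L$, $\mathbf J\sim V^R(\cdot|\mathbf i)$ and $\mathcal F\subset\mathcal B^R$,*

$$\Pr\{\mathbf J'\in\mathcal F\}\le\big(|\mathcal L|^{\kappa}P^R(\mathcal F|\mathbf i)\big)^{\lambda/(1+\lambda)}. \tag{7}$$

*Proof.* Let $Q_t$ be the conditional law of $J_t$ given $J_1,\dots,J_{t-1}$ when a uniformly chosen word of $\mathcal L$ is sent over $V$. This is the standard mixture predictor [12]. Let $T_t$ be the matrix assigned to $Q_t$, and draw $J'_t\sim T_t(\cdot|J_t)$. For the true word $\mathbf i$, put

$$\Lambda=\prod_t\frac{VT_t(J'_t|i_t)}{P(J'_t|i_t)},\qquad \Gamma=\prod_t\frac{Q_t(J_t)}{V(J_t|i_t)} .$$

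The mixture gives weight $1/|\mathcal L|$ to $\mathbf i$, so $\Gamma\ge1/|\mathcal L|$. Successive conditioning and (6) give $\mathbb E[\Lambda^\lambda\Gamma^{\lambda\kappa}]\le1$. Hence $\mathbb E[\Lambda^\lambda]\le|\mathcal L|^{\lambda\kappa}$.

Successive conditioning also gives $\mathbb E[\Lambda^{-1}\mathbf 1\{\mathbf J'=\mathbf j'\}]=P^R(\mathbf j'|\mathbf i)$ for every $\mathbf j'$. By Hölder's inequality,

$$\Pr\{\mathbf J'\in\mathcal F\}\le\mathbb E[\Lambda^\lambda]^{\frac1{1+\lambda}}\,\mathbb E[\Lambda^{-1}\mathbf 1\{\mathbf J'\in\mathcal F\}]^{\frac\lambda{1+\lambda}},$$

and (7) follows. ∎

We will choose $T$ to imitate $P$ exactly for the predicted input letter. A cost then arises only when the prediction is wrong, and wrong predictions reveal information about the codeword.

Call $V$ *$\theta$-admissible* if every $(L,\xi)$ tree code with $0<\xi\le1$ can be decoded over $V$, given the level-0 cell, with average error probability at most $10L\xi^\theta$. The decoder may be randomized. Call $V$ *$\eta$-close* to $P$ if $|V(j|i)-P(j|i)|\le\eta P(j|i)$ for all $i,j$.

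Let $\Delta=\min_{a\ne b}\|P_a-P_b\|_1$. Fix $c_0\in(0,1]$ such that $\sum_j\sqrt{P(j|a)P(j|b)}\le e^{-2c_0}$ for all $a\ne b$.

**Proposition 4.**

*(i) If the hypotheses of Proposition 3 hold with $\kappa\le\rho$, then $V$ is $\frac\lambda{1+\lambda}$-admissible.*

*(ii) If $P$ has positive entries and $V$ is $\frac{p\Delta}{32\sqrt K}$-close to $P$, then $V$ is $\frac12$-admissible.*

*(iii) For any $P$, if $V$ is $\frac{c_0}{2K^2}$-close to $P$, then $V$ is $\frac12$-admissible.*

*Proof.* See Appendix B. ∎

**Proposition 5.** *Let $R\ge2$, $\tau<r'\le C$, $E\ge\rho(r'-\tau)$ and $\theta,v>0$. Suppose that for every input law $\pi$ there are a $\theta$-admissible channel $V$ and an output law $Q$ with*

$$\mathrm{KL}(V\|P|\pi)\le E,\qquad \mathrm{KL}(V\|Q|\pi)\le r'. \tag{8}$$

*Suppose also that $V(j|i)=0$ when $P(j|i)=0$, and that $V(j|i),Q(j)\ge v$ otherwise. Then $D_0\ge R^{-A}e^{-RE}$, where $A$ depends only on $P$, $\theta$ and $v$.*

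*Proof.* See Appendix C. ∎

These statements explain the role of sparsity. A large support rate pushes $r$ toward capacity, and hence pushes $V$ toward $P$. The protection $\rho$ gained per nat of significance stays fixed, so $V$ eventually becomes admissible.

## IV. Layered Joint Source-Channel VQ for CS

### A. System Description and Performance Criterion

In this section the channel is a BSC with cross-over probability $\epsilon\in(0,\frac12)$. We fix $K$ and let $R\to\infty$, with the support rate tending to a limit $\tau\in[0,C)$. The case $\tau=0$ includes sources of fixed dimension. Let $\underline E$ and $\overline E$ be the lower and upper limits of $-R^{-1}\ln D_0$.

The layered encoder forms two indexes. The coarse index, of rate $r_1$, holds the support and the leading digits, and selects a uniformly random word. The fine index, of rate $r_2$, selects a random word of relative weight $\beta\in(0,\frac12)$. The modulo-2 sum of the two words is sent.

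For $z_0,z_1\in[0,1]$, put

$$G=\bar\beta d(z_0\|\epsilon)+\beta d(z_1\|\epsilon),\qquad z=\bar\beta z_0+\beta z_1,\qquad y=\bar\beta z_0+\beta\bar z_1,$$

and define

$$E_1=\min_{z_0,z_1}\Big\{G+\big[\ln2-r_1-\min\{h(y),\,r_2+h(z)\}\big]^+\Big\},$$

$$E_2=\min_{z_0,z_1}\Big\{G+\big[h(y)-\bar\beta h(z_0)-\beta h(z_1)-r_2\big]^+\Big\}.$$

These are superposition coding exponents of the kind introduced in [13].

**Proposition 6.** *If $r_1>\tau$, $r_2>0$ and $r_1+r_2\le C$, then*

$$\underline E\ge\min\{\rho(r_1+r_2-\tau),\ E_1,\ \rho(r_1-\tau)+E_2\}. \tag{9}$$

*Proof.* See Appendix E. ∎

### B. Comparison with Separate Design

Define $q\in(\epsilon,\frac12)$ by $r=\ln2-h(q)$. The rate $r$ is at or above the critical rate when

$$q\le\frac{\sqrt\epsilon}{\sqrt\epsilon+\sqrt{\bar\epsilon}}. \tag{10}$$

This holds for all large $K$. Under (10), $E_{\rm ssc}=d(q\|\epsilon)$, and $E_{\rm r}(r)$ is the best error exponent of any channel code of rate $r$ [10]. We also need Gallager's function per unit cost [14],

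$$e_0(s)=-(1+s)\ln\Big(\bar\epsilon^{\frac1{1+s}}\epsilon^{\frac s{1+s}}+\epsilon^{\frac1{1+s}}\bar\epsilon^{\frac s{1+s}}\Big).$$

**Theorem 7.** *Assume (10).*

*(i) We have $\underline E=\overline E=E_{\rm ssc}$ if some $\omega\in(q,\frac12]$ satisfies*

$$d(\epsilon\bar q/q\,\|\,\bar\epsilon)<\rho\,d(\bar q\|\omega)\quad\text{and}\quad d(q\|\epsilon)<\rho\,d(q\|\omega). \tag{11}$$

*(ii) We have $\underline E>E_{\rm ssc}$ if some $s\in(0,1]$ satisfies*

$$e_0(s)>(s+\rho)\,d(\bar q\|q). \tag{12}$$

*Condition (12) always holds at $\tau=0$, and hence for all sufficiently small $\tau$.*

*Proof.* See Appendix F. ∎

**Example 1.** Take $\epsilon=0.02$, $K=2$ and $q=0.05$, which corresponds to $\tau\approx0.478\approx0.80\,C$. With $\omega=0.11$, the inequalities (11) read $1.77<1.90$ and $0.0163<0.0226$. The optimal exponent is therefore $d(0.05\|0.02)$.

| Quantity | Exponent (nats per channel use) |
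|---|---|
| Bound of [1, Sec. III-D] | 0.184 |
| Capacity bound $\rho(C-\tau)$ | 0.117 |
| Bound (4) | 0.0219 |
| Exact value | 0.0163 |

On the same channel with $\tau=0$, condition (10) holds for $K\ge5$. For all these $K$, joint design is exponentially better than separate design.

### C. Size of the Gain

Let $\delta=C-\tau$. As $K\to\infty$, (2) gives $q-\epsilon\sim\sqrt{2\epsilon\bar\epsilon\rho\delta}$. The separate design thus falls short of the capacity bound by

$$\rho\delta-E_{\rm ssc}\sim\rho\,h'(\epsilon)\sqrt{2\epsilon\bar\epsilon\rho\delta}. \tag{13}$$

The fraction of this loss that no design can avoid lies between

$$\gamma^-=\liminf_{K\to\infty}\frac{\rho\delta-\overline E}{\rho\delta-E_{\rm ssc}}\quad\text{and}\quad\gamma^+=\limsup_{K\to\infty}\frac{\rho\delta-\underline E}{\rho\delta-E_{\rm ssc}}.$$

**Theorem 8.** *For $0<\nu<1$, define $w\in(\epsilon,\frac12)$ by $h(w)=h(\epsilon)+\nu\delta$. Then*

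$$\sqrt\nu\,(1-2w)\frac{h'(w)}{h'(\epsilon)}\le\gamma^-\le\gamma^+\le\frac{h'(w)}{h'(\epsilon)}+2\sqrt\nu. \tag{14}$$

*In particular, if $\epsilon\to0$ and $\delta=\epsilon^{a+o(1)}$ with $a\ge0$, then both $\gamma^-$ and $\gamma^+$ tend to $\min\{a,1\}$.*

*Proof.* See Appendix G. ∎

**Remark 3.** Every design loses order $K^{-3/2}$ in the exponent relative to the capacity bound. If the values receive a fixed share of the capacity, joint design removes all but a vanishing fraction of the loss (13) as $\epsilon\to0$. If their share is at most of order $\epsilon$, it removes only a vanishing fraction.

## V. Conclusion

When the support occupies most of the capacity, the optimal MSE equals $D_{cs}+e^{-RE_{\rm ssc}}$ up to polynomial factors. No joint design can then improve on a good separate design by more than such a factor. When the support is cheap, layering gives an exponential improvement on the BSC above the critical rate. We have not determined the exact exponent in that second regime at fixed $K$ and $\epsilon$, nor the exact boundary between the regimes.

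## Appendix

### A. Proof of Proposition 2

Let $F$ be the standard Gaussian distribution function, which is 1-Lipschitz. The level-$l$ cell of a sparse vector $\mathbf x$ specifies its support and the first $l$ binary digits of $F(x_n)$ for each $n$ in the support. There are $e^{R\tau}2^{Kl}$ such cells, all equally likely.

Put $\mu=1/(8KL)$. Call $\mathbf x$ *good* if:

- its conditional MSE is at most $4D$;
- for every $n$ in its support and $1\le l\le L$, the distance from $F(x_n)$ to $2^{-l}\mathbb Z$ is at least $\mu2^{-l}$.

The first condition fails with probability at most $1/4$. The second fails with probability at most $2\mu KL=1/4$. Hence at least half of the level-$L$ cells contain a good vector. Choose one from each, and keep those whose codewords have the most frequent composition. This gives $\mathcal M$ of the size in (5).

Let $g_l$ output the level-$l$ cell of the vector formed by the $K$ entries of $\widehat{\mathbf X}$ that are largest in magnitude. The non-zero entries of a good vector satisfy $|x_n|\ge|F(x_n)-\frac12|\ge\mu/2$. Therefore $g_l$ is correct whenever $\|\widehat{\mathbf X}-\mathbf x\|_2<\mu2^{-l}/4$. By Markov's inequality, it errs with probability at most $64\mu^{-2}4^lD=\xi4^{l-L}$. ∎

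### B. Proof of Proposition 4

*(i)* Decode the levels in order. Given the cell at level $l-1$, apply the map of Proposition 3 for the codewords in that cell, and then apply $g_l$. Put $\theta=\lambda/(1+\lambda)$. When supplied with the true cell, this step errs with probability at most

$$\big(2^{\kappa K(L-l+1)}\xi4^{l-L}\big)^\theta\le(4\xi)^\theta .$$

A union bound over $l$ proves the claim.

*(ii)* Put $\eta=p\Delta/(32\sqrt K)$. We verify (6) with $\lambda=1$ and $\kappa=1/(8K)$.

Given $Q$, choose the input $a$ that minimizes $\|V_a-Q\|_1$. Let $T$ keep its input with probability $1-\eta$, and otherwise output a sample from $(P_a-(1-\eta)V_a)/\eta$. This is a probability vector because $V_a\le(1+\eta)P_a$. By construction $(VT)_a=P_a$, so (6) holds for $i=a$ by Jensen's inequality.

Now let $i\ne a$, and write $VT(j|i)=P(j|i)(1+u_j)$. Then $\sum_jP(j|i)u_j=0$ and $-2\eta\le u_j\le\eta/p$. Since $p\le\frac12$, we have $|u_j|\le\eta/p\le1$. Consequently,

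$$\sum_jVT(j|i)\Big(\frac{VT(j|i)}{P(j|i)}\Big)^2=\sum_jP(j|i)(1+u_j)^3\le1+\frac{4\eta^2}{p^2}\le e^{\Delta^2/(256K)}. \tag{15}$$

The rows of $V$ are at $\ell_1$-distance at least $\Delta/2$ from each other, so $\|V_i-Q\|_1\ge\Delta/4$. Thus

$$\sum_j\sqrt{V(j|i)Q(j)}\le\sqrt{1-\|V_i-Q\|_1^2/4}\le e^{-\Delta^2/128}.$$

Since $4\kappa\le1$, Jensen's inequality gives

$$\sum_jV(j|i)\Big(\frac{Q(j)}{V(j|i)}\Big)^{2\kappa}\le e^{-4\kappa\Delta^2/128}=e^{-\Delta^2/(256K)}. \tag{16}$$

The Cauchy–Schwarz inequality, (15) and (16) give (6). Now apply (i).

*(iii)* Put $\eta=c_0/(2K^2)$. Within the level-0 cell, choose the message of largest $P$-likelihood. Let $\mathcal E_l$ be the event that some message in the true level-$(l-1)$ cell, but outside the true level-$l$ cell, has $P$-likelihood at least that of the true message. An error implies $\mathcal E_l$ for some $l\ge1$.

We first bound $\mathcal E_l$ over $P$, for a uniform message. Put $k=L-l$ and $k'=\lfloor k/K\rfloor$. Fix a received word. At most $2^{Kk'}\le2^k$ messages make both $g_l$ and $g_{L-k'}$ correct. If $\mathcal E_l$ holds for one of them, its likelihood is at most the total likelihood of the messages for which $g_l$ is wrong. Summing over received words, and adding the error probabilities of the two decoders, gives

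$$\Pr\nolimits_P(\mathcal E_l)\le2^k\xi4^{-k}+\xi4^{-k}+\xi4^{-k'}\le6\xi2^{-k/K}. \tag{17}$$

Now use $V$. By the Chernoff bound with parameter $\frac12$, a competitor at Hamming distance $n$ ties or beats the true word with probability at most $((1+\eta)e^{-2c_0})^n\le e^{-c_0n}$. Put

$$n_0=\frac{K(k+1)\ln2+\ln(1/\xi)}{c_0}.$$

There are at most $2^{K(k+1)}$ competitors. Those at distance above $n_0$ therefore contribute at most $\xi$.

For the remaining competitors, couple the outputs of $V$ and $P$ independently across positions. Since $V\le(1+\eta)P$, this can be done so that, given the $V$-output, each position agrees with probability at least $1/(1+\eta)$. A likelihood comparison involves only the positions at which the two codewords differ. A competitor within distance $n_0$ that ties or wins over $V$ thus does so over $P$ with conditional probability at least $e^{-\eta n_0}$.

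Since $e^{\eta n_0}\le2^{(k+1)/(2K)}\xi^{-1/2}$, (17) gives

$$\Pr\nolimits_V(\mathcal E_l)\le\xi+e^{\eta n_0}\Pr\nolimits_P(\mathcal E_l)\le10\sqrt\xi .$$

Summing over $l$ completes the proof. ∎

### C. Proof of Proposition 5

Consider a word $\mathbf i$ of composition $\pi$, with $V$ and $Q$ as in (8). Round the numbers $R\pi(i)V(j|i)$ to adjacent integers, preserving their row sums. Let $\mathcal T(\mathbf i)$ be the set of outputs having these joint counts with $\mathbf i$.

On this set, the log-likelihood ratios of $V$ to $P$ and of $V$ to $Q$ differ from their means by bounded amounts. Also, $R$ times the conditional relative entropy of the rounded type from $V$ is at most $|\mathcal A||\mathcal B|/v$, by the chi-square bound. The standard estimate for the probability of a type class [15] now gives a constant $a=a(P,v)>0$ such that

$$V^R(\mathcal T(\mathbf i)|\mathbf i)\ge R^{-a},\qquad V^R(\mathbf j|\mathbf i)\le R^a\min\{e^{RE}P^R(\mathbf j|\mathbf i),\ e^{Rr'}Q^R(\mathbf j)\}\ \text{ for }\mathbf j\in\mathcal T(\mathbf i). \tag{18}$$

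Let $L$ be the least positive integer for which the size bound in (5) exceeds $2R^{2a}e^{Rr'}$. Then $KL\le cR$ and $4^L\le R^ce^{RE}$, with $c=c(P,v)$. Apply Proposition 2 to a system of MSE $D$, and take $V$ and $Q$ for the resulting composition.

Suppose that $D<R^{-A}e^{-RE}$. Then both $\xi$ and $e^{RE}4^{-L}\xi$ are at most $R^{c'-A}$, with $c'=c'(P,v)$. Take $A\ge c'$.

Over $V$, estimate the level-0 cell by $g_0$, and then use the decoder provided by admissibility. Let $p_c$ be the average probability that the message is decoded correctly and the output lies in $\mathcal T(\mathbf i)$, where $\mathbf i$ is the word sent. The bound involving $Q$ in (18) gives

$$p_c\le R^ae^{Rr'}/|\mathcal M|<R^{-a}/2 .$$

The other two bounds in (18) give

$$p_c\ge R^{-a}-R^ae^{RE}4^{-L}\xi-10L\xi^\theta .$$

These inequalities are incompatible once $A$ is large enough in terms of $P$, $\theta$ and $v$. ∎

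### D. Proof of Theorem 1

*Upper bound.* Clip each non-zero coefficient to $[-B,B]$, where $B^2=4CR$. The mean square clipping error is at most $Ke^{-B^2/2}\le Ke^{-RE_{\rm ssc}}$.

Quantize each clipped value uniformly with $\lfloor e^{R(r-\tau)/K}\rfloor$ levels. The total squared quantization error is at most $4KB^2e^{-RE_{\rm ssc}}$. Including the support, there are at most $e^{Rr}$ indexes.

In Gallager's random code [10], each index has ensemble error probability at most $e^{-RE_{\rm r}(r)}$. A decoding error leaves a squared error of at most $4KB^2$ in the clipped vector. Hence some code has MSE $O(K(1+B^2))\,e^{-RE_{\rm ssc}}$. Since $K\le CR/\ln2$, the upper bound follows.

*Test channels.* We use the tilting construction of [11]. For $0<s\le1$, let $\alpha_s$ minimize $\sum_j\alpha(j)^{1+s}$ over the convex hull of the vectors $P(\cdot|i)^{1/(1+s)}$. The minimum is $e^{-E_0(s)}$. The minimizer is unique by strict convexity, and hence continuous in $s$ by compactness. Define

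$$Q_s=e^{E_0(s)}\alpha_s^{1+s},\qquad V^{(s)}(j|i)=\frac{P(j|i)^{\frac1{1+s}}Q_s(j)^{\frac s{1+s}}}{Z_i},$$

where $Z_i$ normalizes the row. First-order optimality gives $\sum_jP(j|i)^{1/(1+s)}\alpha_s(j)^s\ge e^{-E_0(s)}$, that is, $Z_i\ge e^{-E_0(s)/(1+s)}$. Thus, for every $i$,

$$\mathrm{KL}(V^{(s)}_i\|P_i)+s\,\mathrm{KL}(V^{(s)}_i\|Q_s)=-(1+s)\ln Z_i\le E_0(s)\le sC. \tag{19}$$

In particular, $V^{(s)}$ is $\eta_s$-close to $P$, with $\eta_s\to0$ as $s\to0$. When $\eta_s\le\frac12$ and $P(j|i)>0$, we have $V^{(s)}(j|i)\ge p/2$. Then (19) gives $\frac p2\ln(1/Q_s(j))\le C+\ln|\mathcal B|$. This supplies the constant $v=v(P)$ needed in Proposition 5.

Suppose that $s_1\in(0,1]$ satisfies $E_0(s_1)\le s_1r$. We claim that, for every $\pi$, some $s\le s_1$ satisfies (8) with $r'=r$ and $E=E_{\rm ssc}$.

If $\mathrm{KL}(V^{(s_1)}\|P|\pi)\le E$, take $s=s_1$ and use (19). Otherwise, continuity gives an $s<s_1$ with $\mathrm{KL}(V^{(s)}\|P|\pi)=E$. Then (19) and (2) give

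$$s\,\mathrm{KL}(V^{(s)}\|Q_s|\pi)\le E_0(s)-E_{\rm r}(r)\le sr .$$

This proves the claim. It remains to choose $s_1$ so that $V^{(s)}$ is admissible for every $s\le s_1$.

*Part (i).* Choose $s_1$ so small that $\eta_s\le c_0/(2K^2)$ for $s\le s_1$. Put $\tau_0=E_0(s_1)/s_1<C$. If $\tau\ge\tau_0$, then $E_0(s_1)\le s_1r$. Propositions 4(iii) and 5 give the lower bound.

*Part (ii).* All constants below depend only on $P$. We first show that

$$sC-c_2s^2\le E_0(s)\le sC-c_1s^2,\qquad 0\le s\le1, \tag{20}$$

for some $c_1>0$ and $c_2\ge C$. The left inequality follows from Taylor's theorem at a capacity-achieving input.

For the right inequality, fix $\pi$, with information density $\imath$ and mutual information $I$. Put $\psi(u)=\ln\mathbb E e^{-u\imath}$. Positivity of $P$ gives $\psi(0)=\psi(1)=0$. Since $\psi'(0)=-I$, we have $I=\int_0^1(1-u)\psi''(u)\,du$.

The number $\psi''(u)$ is the variance of $\imath$ under a tilted law. Since $|\imath|\le\ln(1/p)$, any two of these laws with $u\in[0,1]$ have density ratio at least $p^2$. Hence $\psi''\ge2p^2I$ on $[0,1]$. By Hölder's inequality, Gallager's function for $\pi$ is at most

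$$-(1+s)\,\psi\Big(\frac s{1+s}\Big)\le sI\,(1-p^2s/2).$$

This proves (20) with $c_1=p^2C/2$.

Put $s_1=(C-r)/c_1$. The left side of (20) gives $E_{\rm r}(r)\ge(C-r)^2/(4c_2)$. Together with (2), this yields

$$s_1^2\le c_3(C-\tau)/K .$$

Thus $s_1\le1$ when $\tau$ is near $C$, and the right side of (20) gives $E_0(s_1)\le s_1r$.

Finally, $Q_s(j)\ge p$ for every $j$. Hence $p^{2s}\le V^{(s)}(j|i)/P(j|i)\le p^{-2s}$, and we may take $\eta_s=c_4s$. For $s\le s_1$ we obtain

$$\eta_s\le c_4\sqrt{c_3(C-\tau)/K}\le\frac{p\Delta}{32\sqrt K},$$

provided that $C-\tau$ is below a constant independent of $K$. Propositions 4(ii) and 5 complete the proof. ∎

### E. Proof of Proposition 6

Clip as in Appendix D. Divide $[-B,B]$ into $\lfloor(e^{Rr_1}/\binom NK)^{1/K}\rfloor$ equal intervals, and divide each of these into $\lfloor e^{Rr_2/K}\rfloor$ equal subintervals. For coarse index $a$ and fine index $b$, send $\mathbf U_a\oplus\mathbf S_b$. Here $\mathbf U_a$ is uniform, $\mathbf S_b$ is uniform of weight $\lfloor\beta R\rfloor$, and all words are independent.

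Let $\hat h(\mathbf u)$ be the binary entropy of the relative weight of $\mathbf u$, and put

$$\phi(\mathbf u)=\min\Big\{\hat h(\mathbf u),\ r_2+\min_b\hat h(\mathbf u\oplus\mathbf S_b)\Big\}.$$

At most $2(R+1)e^{Rt}$ words have $\phi\le t$. Decode $a$ by minimizing $\phi(\mathbf J\oplus\mathbf U_a)$.

Suppose that the channel flips fractions $z_0$ and $z_1$ of the positions where the true $\mathbf S_b$ is 0 and 1, respectively. This has probability at most $e^{-RG+o(R)}$. The true index then has score at most $\min\{h(y),r_2+h(z)\}+o(1)$. For every wrong index $a'$, the word $\mathbf J\oplus\mathbf U_{a'}$ is uniform given everything else. A union bound gives coarse error exponent $E_1$.

Given the true $a$, the fine index is carried by a constant-composition random code, which achieves exponent $E_2$ [15].

Up to polynomial factors, the squared error is $e^{-R\rho(r_1+r_2-\tau)}$ if both indexes are correct. It is at most $e^{-R(\rho(r_1-\tau)-o(1))}$ if the coarse index is correct, and at most 1 otherwise. Averaging over the ensemble gives (9). ∎

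### F. Proof of Theorem 7

*(i)* Let $V$ be the BSC with parameter $q$. We verify (6) with $\kappa=\rho$, choosing $T$ as follows:

- If $Q(1)\le\omega$, keep every 0, and change a 1 to 0 with probability $1-\epsilon/q$.
- Otherwise, if $Q(0)\le\omega$, use the mirror image of this map.
- In all other cases, use the identity.

In the first case $(VT)_0=P_0$, so Jensen's inequality gives (6) for $i=0$ when $\lambda\rho\le1$. The same holds for $i=1$ in the second case.

In all remaining cases, the left side of (6) equals 1 at $\lambda=0$, with derivative

$$\mathrm{KL}((VT)_i\|P_i)-\rho\,\mathrm{KL}(V_i\|Q).$$

This is at most $d(\epsilon\bar q/q\|\bar\epsilon)-\rho d(\bar q\|\omega)$ for the first two maps. It is at most $d(q\|\epsilon)-\rho d(q\|\omega)$ for the identity. Both bounds are negative by (11). The second derivatives are bounded uniformly for $\lambda\in[0,1]$ and $Q(1)\in[q,\bar q]$. Hence one sufficiently small $\lambda$ works for every $Q$.

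By Proposition 4(i), $V$ is admissible. With the uniform output law, (8) holds for every $\pi$, with $r'=r$ and $E=d(q\|\epsilon)$. Apply Proposition 5, increasing $E$ by $o(1)$ to allow for the convergence of the support rate. This gives $\overline E\le E_{\rm ssc}$. The construction in Appendix D gives $\underline E\ge E_{\rm ssc}$.

*(ii)* Take $r_2=\beta\,d(\bar q\|q)$ and $r_1=r-r_2$, with $\beta$ small enough that $r_1>\tau$.

*The fine index.* View $(z_0,z_1)$ as a channel $V$. Under the input law $(\bar\beta,\beta)$, let $Q$ be its output law and $I$ its mutual information. For the $s$ in (12),

$$E_2\ge\min_V\{G+sI\}-sr_2 .$$

The choice $V=P$ shows that the minimum is $O(\beta)$. At a minimizer we therefore have $z_0\to\epsilon$ and $Q\to P_0$ as $\beta\to0$. Keeping only the terms for input 1,

$$G+sI\ge\beta\big[\mathrm{KL}(V_1\|P_1)+s\,\mathrm{KL}(V_1\|Q)\big]\ge-\beta(1+s)\ln\sum_jP(j|1)^{\frac1{1+s}}Q(j)^{\frac s{1+s}}.$$

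The last expression is $\beta(e_0(s)+o(1))$. By (12), $E_2>\rho r_2$ for small $\beta$. Fix such a $\beta$.

*The coarse index.* Put $s_q=h'(\epsilon)/h'(q)-1$, which lies in $(0,1]$ by (10). The objective defining $E_1$ is at least

$$G+[h(q)-h(z)]^+\ge d(z\|\epsilon)+s_q\big(h(q)-h(z)\big)\ge d(q\|\epsilon).$$

The middle expression is strictly convex and stationary at $z=q$. Equality throughout therefore requires $z_0=z_1=q$. At that point, the bracket in $E_1$ is at least $h(q)+r_2-h(\beta*q)$. This is positive by strict concavity of $h$, because $r_2=(\beta*q-q)h'(q)$. By compactness, $E_1>E_{\rm ssc}$.

The last two terms of (9) now exceed $E_{\rm ssc}$, and the first equals it. A small increase of $r_1$ makes all three exceed $E_{\rm ssc}$.

*The case $\tau=0$.* Put $s=s_q$, $t=h'(q)/2$ and $f=\ln\cosh$. Define

$$b_\pm=t^2\int_0^1(1-u)f''(t\pm stu)\,du,$$

so that $f(t\pm st)=f(t)\pm stf'(t)+s^2b_\pm$. Substitution gives

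$$e_0(s)=(1+s)[f(t+st)-f(t-st)],\qquad d(\bar q\|q)=2tf'(t),\qquad d(q\|\epsilon)=s^2b_+,$$

$$r=tf'(t)-f(t)=t^2\int_0^1(1-u)f''(t-tu)\,du .$$

Since $f''$ decreases strictly on $[0,\infty)$ and $s\le1$, we have $b_+<b_-\le r<tf'(t)$. Therefore

$$\frac{e_0(s)}{d(\bar q\|q)}-s=s^2\Big[1-\frac{(1+s)(b_--b_+)}{2tf'(t)}\Big]>s^2\Big[1-\frac{r-b_+}r\Big]=\frac{d(q\|\epsilon)}r .$$

At $\tau=0$ the last ratio equals $\rho$, by (2). This proves (12). ∎

### G. Proof of Theorem 8

Put $x=\sqrt{2\epsilon\bar\epsilon\rho\delta}$.

*Upper bound.* Choose $\beta$ with $\beta*\epsilon=w$. For $\zeta>0$, take

$$r_1=\ln2-h(w)-(1+\zeta)h'(w)x,\qquad r_2=\nu\delta-2(1+\zeta)h'(\epsilon)\sqrt\nu\,x .$$

These rates satisfy the conditions of Proposition 6 for large $K$.

If $G\le\rho\delta$, Taylor expansion and the Cauchy–Schwarz inequality give

$$\bar\beta|z_0-\epsilon|+\beta|z_1-\epsilon|\le(1+o(1))x\qquad(K\to\infty).$$

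The left side also bounds $|y-w|$. The bracket in $E_1$ is then at least a positive constant times $\sqrt\rho$. Hence $E_1\ge\rho\delta$ for large $K$.

If $G\le\rho\nu\delta$, the same estimate holds with $\sqrt\nu\,x$ in place of $x$. Since $h'(w)\le h'(\epsilon)$, the quantity $h(y)-\bar\beta h(z_0)-\beta h(z_1)$ is within $(2+o(1))h'(\epsilon)\sqrt\nu\,x$ of $\nu\delta$. As before, $E_2\ge\rho\nu\delta$ for large $K$.

The first term of (9) is thus the smallest, and

$$\rho\delta-\underline E\le(1+\zeta)\rho x\,\big[h'(w)+2\sqrt\nu\,h'(\epsilon)\big].$$

Divide by (13) and let $\zeta\to0$.

*Lower bound.* Fix a large $K$. If $\overline E\le\rho\nu\delta$, the loss is of order $\rho$, which is more than we claim. Otherwise, fix $E$ with $\rho\nu\delta<E<\overline E$.

Along a subsequence, Proposition 2 with $L=\lfloor RE/\ln4\rfloor$ gives tree codes with exponentially small $\xi$. Let $m$ be a uniform message, and let $U$ be its cell at level $l=L-\lfloor R\nu\delta/(K\ln2)\rfloor$. The size bounds on the code and its cells give

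$$H(m|U)=R\nu\delta+o(R),\qquad H(U)=R(\tau+E/\rho-\nu\delta)+o(R).$$

The decoder $g_L$ has vanishing error probability. By Fano's inequality,

$$H(\mathbf J|U)\ge R\big(h(\epsilon)+\nu\delta\big)-o(R)=Rh(w)-o(R).$$

Choose $\chi\in(0,\frac12)$ with $d(\epsilon*\chi\|\epsilon)=\rho\nu\delta$. Then $\chi\ge(1+o(1))\sqrt\nu\,x$ as $K\to\infty$. Pass $\mathbf J$ through a further BSC with parameter $\chi$ to obtain $\mathbf J'$.

On $\mathbf J$, the decoder $g_l$ has error exponent strictly larger than $\rho\nu\delta$. The law of large numbers for the likelihood ratio of the two channels shows that its error probability on $\mathbf J'$ also vanishes.

Mrs. Gerber's lemma [16] states that $H(\mathbf J|U)\ge Rh(u)$, with $u\le\frac12$, implies $H(\mathbf J'|U)\ge Rh(u*\chi)$. Combining it with Fano's inequality for $U$ gives

$$\tau+E/\rho-\nu\delta\le\ln2-h(w*\chi).$$

Letting $E\uparrow\overline E$, we obtain

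$$\rho\delta-\overline E\ge\rho\,[h(w*\chi)-h(w)]\ge(1+o(1))\,\rho\,(1-2w)h'(w)\sqrt\nu\,x .$$

Dividing by (13) proves (14).

Finally, let $\epsilon\to0$ and $\delta=\epsilon^{a+o(1)}$. For fixed $\nu$ we have $w=\epsilon^{\min\{a,1\}+o(1)}$, so $h'(w)/h'(\epsilon)\to\min\{a,1\}$. If $a>0$, then also $w\to0$. Let $\nu\to1$ in the lower bound of (14), and $\nu\to0$ in the upper bound. ∎
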